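\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Qh}{\widehat{\mathcal{Q}}_\alpha}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Sch}{\widehat{\mathcal{S}}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Herm}{\mathcal{H}}
\newcommand{\tr}{^{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A bidiagonal interface preconditioner for the Marker-and-Cell
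Stokes--Darcy system, and the limits of local interface approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how sparse the interface approximation can be in the coupled block
preconditioner of Chao and Li for the Marker-and-Cell (MAC) Stokes--Darcy
system. The exact interface block is dense, symmetric and of fractional order.
We show that its inverse can be replaced by a nonsymmetric bidiagonal matrix.
On two unit squares with uniform grids, Dirichlet outer conditions, exact
inner solves and a sufficiently small regularization parameter, GMRES then
converges in a weighted norm at a rate independent of the mesh size,
viscosity, permeability and slip coefficient. On two cubes the same holds with
six nonzeros per row, two of which reach across a mirror plane. We also prove
lower bounds in the limit of small permeability, under a mild sign condition.
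In two dimensions, no asymptotically translation-invariant approximation with
a $C^1$ symbol has a mesh-independent worst-case convergence factor below
$1/\sqrt2$, and symmetric ones have none below $1$. In three dimensions none
has a factor below $1$, and no interface matrix of bounded range, even with
variable coefficients, gives a bounded condition number in the weighted norm.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A fluid that moves freely in one region and seeps through a porous medium in
an adjacent one is modelled by the Stokes--Darcy equations. Their MAC
discretization \cite{SOL} has the double saddle-point matrix
\begin{equation}\label{eq:K}
 \K=\begin{bmatrix}A_d&G\tr&0\\ G&-A_s&B\tr\\ 0&B&0\end{bmatrix}.
\end{equation}
Eliminating the Darcy pressure produces the Schur complement
$\Sc_1=A_s+GA_d^{-1}G\tr$. Its second term lives on the interface $\Gamma$,
where it is a dense symmetric positive definite block $T$. This block is a
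discrete form of $\kappa^{-1}(-\Delta_\Gamma)^{-1/2}$, with $\kappa$ the
permeability.

Preconditioners have dealt with this operator in two ways. The
parameter-robust methods of \cite{HKM,BKKM,Boon} keep a fractional power of
the interface Laplacian, which requires a nonlocal solver of its own
\cite{Kuchta}. Fractional operators are avoided in \cite{BHW}, for the mixed
form of Darcy's law. For \eqref{eq:K}, Greif and He \cite{GH} replace $T^{-1}$
by a sparse symmetric matrix, either a multiple of the identity or a product
of incomplete Cholesky factors; see also \cite{Greif}. There is a known
obstacle to this second approach. Positive definite band Toeplitz matrices of
fixed width cannot be spectrally equivalent to a matrix with symbol $|\xi|$,
since nonnegative trigonometric polynomials have zeros of even order
\cite{NSV}.

The present work builds on that of Chao and Li \cite{CL}, who introduced the
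preconditioner
\begin{equation}\label{eq:Q}
 \Qh=\begin{bmatrix}A_d&G\tr&0\\ 0&\Sch_1&-B\tr\\ 0&B&\alpha I\end{bmatrix}.
\end{equation}
Here $\Sch_1$ is $\Sc_1$ with an approximation $\widehat T$ in place of $T$,
and nothing else is approximated. For $\widehat T=T$ they show that the
spectrum clusters at $\pm1$ as $\alpha\to0$. They perturb this result in terms
of $\|T-\widehat T\|$, but give no GMRES bound. With incomplete Cholesky
factors their iteration counts grow at small permeability: for viscosity
$10^{-2}$ and $\kappa=10^{-8}$ they report $12$, $17$, $24$ and $34$ steps on
four successive grids. We ask what a sparse $\widehat T^{-1}$ can achieve in
\eqref{eq:Q}.

The answer depends on giving up symmetry. The quotient
$(1-e^{-\ii\xi})/|1-e^{-\ii\xi}|$ is far from $1$, but it runs through only
half of the unit circle, and GMRES converges on such an arc. We turn this
observation into a bound for the whole coupled system.
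Theorem~\ref{thm:main} shows that one explicit bidiagonal matrix gives a
convergence rate, in a weighted norm, that is independent of the mesh and of
all physical parameters, provided $\alpha$ is small enough. In the Euclidean
norm the iteration bound grows logarithmically (Corollary~\ref{cor:euclid}).
The theorem also covers three dimensions, an extension proposed in \cite{CL},
by means of a sparse matrix that couples mirror-image points.

We then show that these constructions are close to the limit of what is
possible, by letting $\kappa\to0$. For approximations that have a $C^1$
symbol and satisfy a sign condition, Theorem~\ref{thm:symbol} bounds the
worst-case relative residual after $k$ steps from below on fine grids. The
bound is $2^{-k/2}$ in two dimensions, whatever the width of the stencil. It
is $1$ if the approximation is symmetric or the dimension is three.
Theorem~\ref{thm:local} drops translation invariance: in three dimensions no
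matrix of bounded range gives a bounded weighted condition number. Some
long-range coupling, such as the mirror, is therefore needed.

Several ingredients have been used elsewhere. Banded difference matrices serve
as preconditioners for fractional diffusion in \cite{DMS}. The reversal matrix
is used for Toeplitz systems in \cite{PW}, and reflections are a known device
for making scalar derivatives anticommute \cite{DGV}. Our interface norm is a
version of that in \cite{Boon}. We know of no earlier proof that a
nonsymmetric first-order stencil can replace the fractional interface operator
uniformly in the parameters.

Section~\ref{sec:disc} describes the discrete problem and
Section~\ref{sec:precond} the interface matrix. Convergence is proved in
Section~\ref{sec:analysis} and the lower bounds in Section~\ref{sec:lower}.
Sections~\ref{sec:practical} and~\ref{sec:conclusions} discuss implementation
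and what remains open.

\section{The MAC discretization and the algebraic system}
\label{sec:disc}

Let $d\in\{2,3\}$, and let the Stokes and Darcy regions be unit squares or
cubes sharing a horizontal face $\Gamma$. The equations are
$-\kappa\Delta\phi=f^d$ below $\Gamma$ and
$-\nu\Delta\bu+\nabla p=\mathbf f^s$, $\nabla\cdot\bu=0$ above it. With $u$ the
tangential and $v$ the vertical velocity, the interface conditions are
\[
 v=-\kappa\,\partial_y\phi,\qquad p-\phi=2\nu\,\partial_yv,\qquad
 \alpha_{\rm BJ}\,u=\nu(\partial_yu+\nabla_\Gamma v).
\]
The parameters $\nu,\kappa,\alpha_{\rm BJ}$ are positive constants, and the
outer boundary carries Dirichlet conditions. The mesh size is $h=1/n$ with
$n\ge2$, and there are $m=n^{d-1}$ interface unknowns. For $d=2$ we use the
scheme of \cite[Sec.~3]{CL}. For $d=3$ we apply the same formulas in both
tangential directions.

We rescale $\phi$ and $p$ by $h/\nu$, multiply the velocity equations by
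$h^2/\nu$ and multiply the others by $h$. This is a diagonal similarity of
$\Qh^{-1}\K$. Until Section~\ref{sec:practical} all blocks are the scaled
ones. They depend on
\[
 \tau=\frac{h^2}{\nu\kappa},\qquad
 \vartheta=\frac{2\nu}{2\nu+h\alpha_{\rm BJ}}\in(0,1),\qquad a=\alpha\nu ,
\]
and the last block of \eqref{eq:Q} becomes $aI$. We write $\|\cdot\|$ for the
Euclidean norm, $\|x\|_X^2=x^*Xx$, $\Herm(X)=\frac12(X+X\tr)$, and $\one$ for a
vector of ones. Constants $c,C>0$ are absolute unless stated otherwise.

Unknowns are grouped in horizontal layers $j=0,\dots,n-1$, counted from
$\Gamma$. Thus $\bu=(u_j,v_j)_j$ with $v_0$ on $\Gamma$, and we set $v_n=0$.
The matrix $J$ is defined by $J\tr\bu=v_0$. Let $(D_1x)_i=x_{i+1}-x_i$ for
$1\le i<n$, and let $L_1=D_1\tr D_1+\diag(2,0,\dots,0,2)$. For $d=2$ put
$D=D_1$, $L=L_1$ and $L_u=D_1D_1\tr$. For $d=3$ put
\begin{gather*}
 D=\begin{bmatrix}D_1\otimes I\\ I\otimes D_1\end{bmatrix},\qquad
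 L=L_1\otimes I+I\otimes L_1,\\
 L_u=\diag\big(D_1D_1\tr\otimes I+I\otimes L_1,\;
 L_1\otimes I+I\otimes D_1D_1\tr\big).
\end{gather*}
In both cases $D\tr D\preceq L$ and $DD\tr\preceq L_u$. For $d=3$ the latter
holds because $L_u-DD\tr\succeq X\tr X$ with
$X=[\,I\otimes D_1,\ -D_1\otimes I\,]$. The eigenpairs of $L_1$ are
\begin{equation}\label{eq:eig}
 s_k=4\sin^2\frac{k\pi}{2n},\qquad y^{(k)}_i=\sin(k\pi x_i),\qquad
 x_i=\frac{i-1/2}{n},\qquad 1\le k\le n,
\end{equation}
so $4h^2I\preceq L\preceq8I$. We put $N=L^{1/2}$.

{\bf The Darcy and coupling blocks} are given by $G\phi=-J\phi_0$ and
\begin{equation}\label{eq:darcy}
 \tau\,\phi^*A_d\phi=\sum_{j=0}^{n-1}\|\phi_j\|_L^2
 +\sum_{j=0}^{n-2}\|\phi_{j+1}-\phi_j\|^2+2\|\phi_{n-1}\|^2 .
\end{equation}
Let $x^*\Lambda x$ be the minimum of \eqref{eq:darcy} subject to $\phi_0=x$.
Then $\Sc_1=A_s+\tau J\Lambda^{-1}J\tr$. Solving the recurrence in $j$ gives
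the minimizer $\phi_j=\varphi_j(L)x$ and $\Lambda=\ell_n(L)$, where
\begin{equation}\label{eq:elln}
 \varphi_j(s)=\frac{\sinh\gamma(n-j-\frac12)}{\sinh\gamma(n-\frac12)},\qquad
 \ell_n(s)=\frac{\sqrt s\,\cosh\gamma n}{\sinh\gamma(n-\frac12)},\qquad
 \sqrt s=2\sinh\frac\gamma2 .
\end{equation}
On the spectrum of $L$ we have $c/n\le\gamma\le C$. Hence
\begin{equation}\label{eq:LamN}
 cN\preceq\Lambda\preceq CN .
\end{equation}

{\bf The divergence block} is $(B\bu)_j=D\tr u_j+v_j-v_{j+1}$. It has full row
rank, and $B\tr\one=J\one$.

{\bf The Stokes block} is built from the Hermitian form
\[
 e(\bu)=\sum_{j=0}^{n-1}\big(\|u_j\|_{L_u}^2+\|v_{j+1}-v_j\|^2\big)
 +\sum_{j=1}^{n-1}\big(\|u_j-u_{j-1}\|^2+\|v_j\|_L^2\big)+2\|u_{n-1}\|^2 .
\]
The discrete slip condition gives
$u_0-u_{-1}=2(1-\vartheta)u_0-\vartheta Dv_0$ for the ghost layer. The
interface rows are
\begin{equation}\label{eq:ifrow}
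 J\tr A_s\bu=2(v_0-v_1)=2\big((B\bu)_0-D\tr u_0\big).
\end{equation}
Collecting terms, $A_s\bu=A_0\bu+J(B\bu)_0$, where
\begin{equation}\label{eq:A0}
 \bu'^*A_0\bu=e(\bu,\bu')+2(1-\vartheta)u_0'^*u_0
 -\vartheta\,u_0'^*Dv_0-(Dv_0')^*u_0 .
\end{equation}
We write $|\bu|_1^2=e(\bu)+2(1-\vartheta)\|u_0\|^2$.

We shall use the inf-sup stability of the MAC scheme with Dirichlet
conditions \cite{SS,GHL}, in the following form. If $\one\tr q=0$, there is a
velocity $\bu$ with
\begin{equation}\label{eq:infsup}
 v_0=0,\qquad B\bu=q,\qquad e(\bu)+2\|u_0\|^2\le C\|q\|^2 .
\end{equation}

\section{Block preconditioning}
\label{sec:precond}

Given a nonsingular real $m\times m$ matrix $M$, we use \eqref{eq:Q} with
\[
 \Sch_1=A_s+\tau JM^{-1}J\tr,\qquad\text{and write}\qquad \Pc=\Qh^{-1}\K .
\]
In the original variables this means $\widehat T=(\kappa M)^{-1}$. The exact
choice is $M=\Lambda$.

Our choice is an upwind difference with a weight that grows towards the two
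ends of the interface:
\begin{equation}\label{eq:M1}
 M_1=\begin{bmatrix}1+w_1\\ -1&1+w_2\\ &\ddots&\ddots\\ &&-1&1+w_n\end{bmatrix},
 \qquad w_i=\frac{2}{\min\{i,\,n+1-i\}} .
\end{equation}
Let $M_\pm=\frac12(M_1\pm M_1\tr)$, and let $Y$ be the matrix that reverses
the order of $n$ entries. Note that $YM_1Y=M_1\tr$. We take
\begin{equation}\label{eq:M}
 M=M_1\quad(d=2),\qquad
 M=M_1\otimes I+I\otimes M_++Y\otimes M_-\quad(d=3).
\end{equation}
For $d=3$ the point $(i,j)$ is coupled to itself, to $(i-1,j)$, to
$(i,j\pm1)$ and to $(n+1-i,j\pm1)$. With $W_1=\diag(w_i)$, we set $W=W_1$ for
$d=2$ and $W=W_1\otimes I+I\otimes W_1$ for $d=3$.

\begin{lemma}\label{lem:M}
The matrix \eqref{eq:M} satisfies $\Herm(M)\succeq W$ and, for all $z$,
\[
 \|Nz\|\le\|Mz\|\le C\|Nz\|,\qquad \|z\|_N\le\|Mz\|_{N^{-1}}\le C\|z\|_N .
\]
\end{lemma}

\begin{proof}
The matrix $M_+-W_1$ is positive semidefinite and $Y\otimes M_-$ is
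skew-symmetric. This gives the first claim. With $z_0=0$ and $w_{n+1}=0$,
\[
 \|M_1z\|^2=\sum_{i=1}^n(1+w_i)|z_i-z_{i-1}|^2
 +\sum_{i=1}^n(w_i+w_i^2-w_{i+1})|z_i|^2 .
\]
The coefficients of the last sum are nonnegative, since
$2/k+4/k^2\ge2/(k-1)$ for $k\ge2$. The final one is $6$, and $1+w_1=3$. Hence
$M_1\tr M_1\succeq L_1$. Hardy's inequality
$\sum|z_i|^2/i^2\le4\sum|z_i-z_{i-1}|^2$, applied from both ends, gives
$M_1\tr M_1\preceq CL_1$. Conjugating with $Y$ yields the same bounds for
$M_1M_1\tr$.

For $d=3$ let $\Pi_\pm=\frac12(I\pm Y)$, so that
$M=M_1\otimes I+\Pi_+\otimes M_1+\Pi_-\otimes M_1\tr$. The triangle inequality
gives $M\tr M\preceq CL$. Since $M_1\tr Y=YM_1$, the cross terms in $M\tr M$
that contain $Y$ cancel, and
\[
 M\tr M=M_1\tr M_1\otimes I+\Pi_+\otimes M_1\tr M_1+\Pi_-\otimes M_1M_1\tr
 +2M_+\otimes M_+\succeq L .
\]
The same bounds hold for $MM\tr$, because $M\tr=(Y\otimes Y)M(Y\otimes Y)$.

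The last claim is the usual interpolation step. Put $X=N^{-1/2}MN^{-1/2}$.
Then $X\tr X$ is similar to $(N^{-1}M\tr)(N^{-1}M)$. Both factors have norm at
most $C$, and their inverses have norm at most $1$. So the singular values of
$X$ lie in $[1,C]$.
\end{proof}

The natural norm for interface velocities is given by
\[
 H=N+\tau N^{-1}.
\]
Incompressibility forces $\one\tr v_0=0$. The next lemma will let us recover
the direction that this constraint removes.

\begin{lemma}\label{lem:g}
For every $\tau>0$, the vector $g=H^{-1}\one$ satisfies
$\tau\|g\|_{W^{-1}}^2\le2\|g\|_H^2$.
\end{lemma}

\begin{proof}
As $\|g\|_H^2=\one\tr g$, it suffices to show $0\le\tau g\le2W\one$ entrywise.
Note that $g=(L+\tau I)^{-1}N\one$.

Let $d=2$. Expanding $\one$ in the basis \eqref{eq:eig} gives
\[
 \tau g_i=\frac4n\sum_{k\ \rm odd}\epsilon_k\frac{\tau}{s_k+\tau}\sin(k\pi x_i),
 \qquad \epsilon_k=1\ \ (k<n),\quad\epsilon_n=\tfrac12 .
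\]
The coefficients decrease and lie in $[0,1]$. The partial sums of the sines
are $\sin^2(r\pi x_i)/\sin(\pi x_i)$. Summation by parts therefore gives
$0\le\tau g_i\le4/(n\sin\pi x_i)\le2w_i$.

Let $d=3$. Denote the vector just considered by $g_1$, and put
$q=L_1^{1/2}\one$. We have
\[
 N\one=\frac1{2\sqrt\pi}\int_0^\infty(\one-f_t\otimes f_t)\,t^{-3/2}\,dt,
 \qquad f_t=e^{-tL_1}\one,\quad 0\le f_t\le\one .
\]
From $1-ff'\le(1-f)+(1-f')$ we get $0\le N\one\le q\otimes\one+\one\otimes q$.
Moreover $(L+\tau I)(g_1\otimes\one)\ge q\otimes\one$, and $(L+\tau I)^{-1}$
has nonnegative entries. Hence $0\le g\le g_1\otimes\one+\one\otimes g_1$.
\end{proof}

\section{Convergence analysis}
\label{sec:analysis}

In this section $M$ is given by \eqref{eq:M}. For velocities and pressures we
use the norms
\[
 \|\bu\|_V^2=|\bu|_1^2+\tau\|v_0\|_{N^{-1}}^2,\qquad \|p\|_P=\|B\tr p\|_{V'},
\]
where a prime denotes the dual norm in the Euclidean pairing.

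\subsection{The Stokes block}

\begin{lemma}\label{lem:stokes}
\begin{enumerate}
\item[(i)] $\|v_0\|_N+\|D\tr u_0\|_{N^{-1}}\le C|\bu|_1$.
\item[(ii)] $|\bu'^*A_0\bu|\le C|\bu|_1|\bu'|_1$, and
 $\Real\bu^*A_0\bu\ge c|\bu|_1^2$ if $B\bu=0$.
\item[(iii)] If $\one\tr x=\one\tr q$, there is a velocity $\bu$ with $v_0=x$,
 $B\bu=q$ and $|\bu|_1\le C(\|x\|_N+\|q\|)$.
\item[(iv)] $\|p\|^2\le C(1+\tau/h^2)\|p\|_P^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $X\succeq0$ and $y_n=0$, telescoping $y_j^*X^{1/2}y_j$ gives
\[
 y_0^*X^{1/2}y_0\le2\Big(\sum_{j<n}\|y_{j+1}-y_j\|^2\Big)^{1/2}
 \Big(\sum_{j<n}y_j^*Xy_j\Big)^{1/2}.
\]
Write $e=e(\bu)$ and $e_y=\sum_j\|v_{j+1}-v_j\|^2$. Since $L$ is bounded,
$\|v_0\|_L\le\|v_1\|_L+C\|v_1-v_0\|\le Ce^{1/2}$. The choices $X=L$ and
$X=DD\tr$ then give $\|v_0\|_N^2\le C(e_ye)^{1/2}$ and
$u_0^*(DD\tr)^{1/2}u_0\le2e$. By the singular value decomposition of $D$ and
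$(D\tr D)^{1/2}\preceq N$, we have $|u_0^*Dy|\le(2e)^{1/2}\|y\|_N$ for all $y$.
This proves (i), the first part of (ii), and
\begin{equation}\label{eq:cross}
 |u_0^*Dv_0|\le Ce_y^{1/4}e^{3/4}.
\end{equation}

Now let $B\bu=0$, so that $D\tr u_j=v_{j+1}-v_j$. Summation by parts gives
\[
 -u_0^*Dv_0=e_y+\sum_{j=1}^{n-1}(u_j-u_{j-1})^*Dv_j .
\]
The last sum has modulus at most $\frac12(e-2e_y)$. Therefore
$\beta=e-(1+\vartheta)\Real u_0^*Dv_0$ satisfies $\beta\ge e_y$. By
\eqref{eq:cross}, $e\le\beta+C\beta^{1/4}e^{3/4}$, whence $e\le C\beta$. Since
$\Real\bu^*A_0\bu=\beta+2(1-\vartheta)\|u_0\|^2$, (ii) follows.

For (iii), start with $u_j=0$ and $v_j=\varphi_j(L)x$ for $j<n$. The energy and
the squared divergence of this field are at most $x^*\Lambda x$. The remaining
error in the divergence has mean zero, and \eqref{eq:infsup} removes it.

For (iv), apply (iii) with $q=p$ and with $x$ a multiple of the lowest
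eigenvector of $L$. By \eqref{eq:eig}, $\|x\|^2\le Cn\|p\|^2$, and the
corresponding eigenvalue of $N$ is of order $h$. So $B\bu=p$ and
$\|\bu\|_V^2\le C(1+\tau/h^2)\|p\|^2$. Now use
$\|p\|^2=p^*B\bu\le\|p\|_P\|\bu\|_V$.
\end{proof}

\subsection{Stability on divergence-free velocities}

We connect the exact and the approximate Schur complements by
\[
 T(t)=\tau\big((1-t)\Lambda^{-1}+tM^{-1}\big),\qquad
 \Sc(t)=A_s+JT(t)J\tr,\qquad \Sc_0(t)=A_0+JT(t)J\tr .
\]
Thus $\Sc(0)=\Sc_1$ and $\Sc(1)=\Sch_1$. Since $H^{-1}\preceq\tau^{-1}N$,
Lemmas~\ref{lem:M} and~\ref{lem:stokes}(i) and \eqref{eq:LamN} give
\begin{equation}\label{eq:bounded}
 \|T(t)v_0\|_{H^{-1}}\le C\|\bu\|_V\quad(|t|\le2),\qquad
 \|Jf\|_{V'}\le C\|f\|_{H^{-1}} .
\end{equation}
The following estimate is the main step. It needs an argument because the
symmetric part of $M$ is much smaller than $N$ at most frequencies.

\begin{proposition}\label{prop:kernel}
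For $0\le t\le1$ and $\bu\in\ker B$,
\[
 \sup_{0\ne\bu'\in\ker B}\frac{|\bu'^*\Sc_0(t)\bu|}{\|\bu'\|_V}\ge c\|\bu\|_V .
\]
\end{proposition}

\begin{proof}
Let $\|\bu\|_V=1$ and call the supremum $\eta$. We may assume $\eta\le1$. Put
$x=v_0$ and $z=M^{-1}x$. Testing with $\bu$ and taking real parts,
\begin{equation}\label{eq:realpart}
 c|\bu|_1^2+(1-t)\tau\|x\|_{\Lambda^{-1}}^2+t\tau\|z\|_W^2\le\eta .
\end{equation}
This settles the case $t\le\frac12$, so let $t\ge\frac12$.

If $\one\tr y=0$, Lemma~\ref{lem:stokes}(iii) extends $y$ to a field
$\bu'\in\ker B$ with $\|\bu'\|_V\le C\|y\|_H$. Testing with $\bu'$ and using
\eqref{eq:realpart} for the terms in $A_0$ and $\Lambda^{-1}$, we obtain
\begin{equation}\label{eq:dual}
 \tau|y^*z|\le C\sqrt\eta\,\|y\|_H .
\end{equation}
The same bound holds for $y=g$, because Lemma~\ref{lem:g} and
\eqref{eq:realpart} give
\[
 \tau|g\tr z|\le\tau\|g\|_{W^{-1}}\|z\|_W\le C\sqrt\eta\,\|g\|_H .
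\]
The vector $g$ spans the $H$-orthogonal complement of $\one^\perp$. Hence
\eqref{eq:dual} holds for all $y$, that is,
$\|\tau z\|_{H^{-1}}^2\le C\eta$.

Now $\tau N=\tau^2H^{-1}+\tau N^2H^{-1}$ and $H\succeq2\sqrt\tau\,I$. With
$\|Nz\|\le\|Mz\|=\|x\|$ it follows that
\[
 \tau\|z\|_N^2\le C\eta+\tfrac12\sqrt\tau\,\|x\|^2
 \le C\eta+\tfrac12\|x\|_N\,\sqrt\tau\,\|x\|_{N^{-1}}\le C\sqrt\eta .
\]
In the last step we used $\|x\|_N\le C|\bu|_1\le C\sqrt\eta$ and
$\sqrt\tau\|x\|_{N^{-1}}\le1$. Finally $\|x\|_{N^{-1}}\le C\|z\|_N$ by
Lemma~\ref{lem:M}. Thus $1=\|\bu\|_V^2\le C\sqrt\eta$.
\end{proof}

\subsection{The preconditioned matrix}

The term $J(B\bu)_0$ in $A_s$ is not uniformly bounded in the energy norm. We
therefore add the first layers of the divergence and of the pressure to the
norm. For $w=(\phi,\bu,p)$ put $\psi=\phi+A_d^{-1}G\tr\bu$ and
\begin{equation}\label{eq:star}
 \|w\|_*^2=\|\psi\|_{A_d}^2+\|\bu\|_V^2+\|p\|_P^2
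 +\|(B\bu)_0\|_{H^{-1}}^2+\|p_0\|_{H^{-1}}^2 .
\end{equation}
This norm comes from an inner product and depends on neither $M$ nor $\alpha$.
Right-hand sides $r=(r_1,r_2,r_3)$ are measured by
\[
 \|r\|_\circ^2=\|r_1\|_{A_d^{-1}}^2+\|r_2\|_{V'}^2+\|r_3\|_{P'}^2
 +\|J\tr r_2\|_{H^{-1}}^2+\|(r_3)_0\|_{H^{-1}}^2 .
\]
Let $\hat\alpha=\alpha/\min\{\kappa,\nu^{-1}\}$, and define
\[
 \Lc(t,\zeta)w=\big(A_d\psi,\ \ (1-t)G\psi-\Sc(t)\bu+B\tr p,\ \
 B\bu+\zeta a\,p\big).
\]

\begin{lemma}\label{lem:L}
There is an absolute $\delta\in(0,\frac12)$ with the following property. If
$t\in\mathbb C$ lies within $\delta$ of $[0,1]$ and
$|\zeta|\hat\alpha\le\delta$, then
$c\|w\|_*\le\|\Lc(t,\zeta)w\|_\circ\le C\|w\|_*$ for all $w$.
\end{lemma}

\begin{proof}
We have $G\psi=-J\psi_0$ and
$\|\psi_0\|_{H^{-1}}^2\le\tau^{-1}\|\psi_0\|_N^2\le C\|\psi\|_{A_d}^2$. Also
$J\tr B\tr p=p_0$ and $\|B\bu\|_{P'}\le\|\bu\|_V$. Together with
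\eqref{eq:ifrow}, \eqref{eq:bounded} and Lemma~\ref{lem:stokes}(i,ii), these
facts give the upper bound for $\zeta=0$ and $|t|\le2$.

For the lower bound let $t\in[0,1]$ and $r=\Lc(t,0)w$, with $\|r\|_\circ=1$.
The first row bounds $\|\psi\|_{A_d}$. The third row, $B\bu=r_3$, bounds
$\|(B\bu)_0\|_{H^{-1}}$. The second row becomes
\[
 -\Sc_0(t)\bu+B\tr p=r_2+J\big((r_3)_0+(1-t)\psi_0\big),
\]
and its right-hand side is bounded in $V'$. By the definition of $\|\cdot\|_P$
there is a $\bu^1$ with $B\bu^1=r_3$ and $\|\bu^1\|_V=\|r_3\|_{P'}$.
Proposition~\ref{prop:kernel} bounds $\bu-\bu^1$, and the displayed equation
then bounds $\|p\|_P$. Finally, applying $J\tr$ to the second row and using
\eqref{eq:ifrow} bounds $\|p_0\|_{H^{-1}}$.

It remains to perturb $t$ and $\zeta$. The map $\Lc(t,0)$ is affine in $t$
with a bounded slope. Since $a=\hat\alpha\min\{1,h^2/\tau\}$,
Lemma~\ref{lem:stokes}(iv) gives $\|(0,0,ap)\|_\circ\le C\hat\alpha\|w\|_*$.
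Both perturbations are absorbed if $\delta$ is small.
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $\alpha_*,C>0$ and one real polynomial $q$ with
$q(0)=1$ such that the following holds. Let $d\in\{2,3\}$, $n\ge2$ and
$\nu,\kappa,\alpha_{\rm BJ}>0$. Let $M$ be given by \eqref{eq:M}, and let
$0<\alpha\le\alpha_*\min\{\kappa,\nu^{-1}\}$. Then $\Qh$ is nonsingular and
\[
 \|\Pc\|_*\le C,\qquad \|\Pc^{-1}\|_*\le C,\qquad \|q(\Pc)\|_*\le\tfrac12 .
\]
In particular, with $k_0=\deg q$, left-preconditioned GMRES in the norm
\eqref{eq:star} satisfies $\|r_k\|_*\le2^{-\lfloor k/k_0\rfloor}\|r_0\|_*$. If
it is restarted every $k\ge k_0$ steps, each cycle at least halves the
residual.
\end{theorem}

\begin{proof}
Direct substitution gives $\K=\Lc(0,0)$, $\Qh=\diag(I,-I,I)\,\Lc(1,1)$ and
\[
 \K-\lambda\Qh=\diag\big((1-\lambda)I,\,(1+\lambda)I,\,(1-\lambda)I\big)\,
 \Lc\Big(\frac{\lambda}{1+\lambda},\frac{\lambda}{\lambda-1}\Big).
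\]
Take $\alpha_*=\delta^2/2$. Lemma~\ref{lem:L} shows that $\Qh$ is nonsingular
and bounds $\Pc^{\pm1}$. Let $\mathcal C$ be the path from $0$ to $\infty$ that
follows the positive real axis, except that it passes $1$ along the upper half
of the circle $|\lambda-1|=\delta$. On $\mathcal C$ the number
$\lambda/(1+\lambda)$ is within $\delta$ of $[0,1]$, and
$|\lambda/(\lambda-1)|\le2/\delta$. So Lemma~\ref{lem:L} applies to
$(\Pc-\lambda I)^{-1}=(\K-\lambda\Qh)^{-1}\Qh$. There is thus an absolute
$C_1\ge1$ with
\[
 \|\Pc\|_*\le C_1,\qquad \|(\Pc-\lambda I)^{-1}\|_*\le C_1\quad
 (\lambda\in\mathcal C).
\]

Consider the fixed compact set
\[
 \mathcal E=\{z:\ |z|\le C_1+1,\ \operatorname{dist}(z,\mathcal C)\ge1/(2C_1)\}.
\]
Its interior contains the spectrum of $\Pc$. Its boundary consists of finitely
many segments and circular arcs, on which the resolvent is bounded by $2C_1$.
Its complement is connected and contains $0$. By Runge's theorem, $1/z$ is a
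uniform limit of polynomials on $\mathcal E$. Hence there is a polynomial $q$
with $q(0)=1$ and
$\max_{\mathcal E}|q|\le\pi/(2C_1\operatorname{length}\partial\mathcal E)$.
Cauchy's formula gives $\|q(\Pc)\|_*\le\frac12$. Since $\Pc$ and the inner
product are real, we may replace the coefficients of $q$ by their real parts.
\end{proof}

\begin{corollary}\label{cor:euclid}
Under the same hypotheses, unrestarted GMRES in the Euclidean norm of the
original variables reduces the preconditioned residual by a factor
$\varepsilon\in(0,1)$ in at most
$C\big(\log(n/\varepsilon)+|\log\nu|+|\log\kappa|\big)$ steps.
\end{corollary}

\begin{proof}
By \eqref{eq:eig}, \eqref{eq:darcy} and Lemma~\ref{lem:stokes}(iv), the
constants of equivalence between \eqref{eq:star} and the Euclidean norm are
bounded by a fixed power of $n+\nu+\nu^{-1}+\kappa+\kappa^{-1}$. So is the
diagonal scaling of Section~\ref{sec:disc}. Apply the theorem to powers of $q$.
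\end{proof}

\begin{remark}
The hypothesis $\Herm(\Sc_1)\succ0$, which appears in several results of
\cite{CL} and can fail, is not needed. For $\nu\le1$ the rule
$\alpha=\alpha_0\min\{1,\kappa\}$ of \cite{CL} is covered when
$\alpha_0\le\alpha_*$. Theorem~\ref{thm:main} also holds if $A_d$ is replaced by
a spectrally equivalent symmetric matrix, since \eqref{eq:LamN} is preserved.
This covers variable permeability of bounded contrast, with constants that
depend on the contrast.
\end{remark}

\section{Lower bounds}
\label{sec:lower}

We now let $M=M^{(n)}$ be arbitrary. We call it \emph{admissible} if it is real
and nonsingular, does not depend on $\kappa$, and satisfies
$\one\tr M\one\ge0$. The last condition holds whenever $\Herm(M)\succeq0$.
Throughout this section $\nu$ and $\alpha_{\rm BJ}$ are fixed. We take
$\alpha=\alpha_0\kappa$ with any fixed $\alpha_0>0$, which is the rule of
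\cite{CL} for $\kappa\le1$.

\subsection{The limit of small permeability}

Put $F=M\Lambda^{-1}$. To the norm \eqref{eq:star} we attach the matrix
$\Omega=N^{-1}$. To the Euclidean norm, in scaled or original variables, we
attach $\Omega=\Lambda^{-2}\sum_{j<n}\varphi_j(L)^2$.

\begin{lemma}\label{lem:limit}
Fix $n$, $k$ and an admissible $M$. Then $\Qh$ is nonsingular for small
$\kappa$. Let $x\ne0$ be real, with $\one\tr F^jx=0$ for $0\le j\le k$. For
either norm $|\!|\!|\cdot|\!|\!|$ there are real vectors $w=w(\kappa)$ such
that
\[
 \lim_{\kappa\to0}\frac{|\!|\!|q(\Pc)w|\!|\!|}{|\!|\!|w|\!|\!|}
 =\frac{\|q(-F)x\|_\Omega}{\|x\|_\Omega}
\]
for every polynomial $q$ of degree at most $k$.
\end{lemma}

\begin{proof}
Here $\tau\to\infty$ and $a=\alpha_0h^2/\tau$. The first block rows of $\K$ and
$\Qh$ both equal $A_d\psi$, so it suffices to work on the subspace $\psi=0$.
Let $\Pi$ be the orthogonal projector onto $\mathcal Z=\ker B\cap\ker J\tr$.
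Substitute $p=\tau\tilde p$, and multiply the velocity rows of both matrices
by $\Pi+\tau^{-1}(I-\Pi)$. The ranges of $J$ and $B\tr$ are orthogonal to
$\mathcal Z$. Up to terms of order $1/\tau$, the two matrices therefore become
\begin{align*}
 Q_\infty(\bu,\tilde p)&=\big(\Pi A_s\bu+JM^{-1}v_0-B\tr\tilde p,\ \
 B\bu+\alpha_0h^2\tilde p\big),\\
 K_\infty(\bu,\tilde p)&=\big(-\Pi A_s\bu-J\Lambda^{-1}v_0+B\tr\tilde p,\ \
 B\bu\big).
\end{align*}

Suppose $Q_\infty(\bu,\tilde p)=0$. Then $\Pi A_s\bu=0$ and
$JM^{-1}v_0=B\tr\tilde p$. The latter forces $\tilde p=\sigma\one$ and
$v_0=\sigma M\one$ for a scalar $\sigma$. Summing the entries of the second
component gives $\sigma(\one\tr M\one+\alpha_0h^2n^d)=0$, so $\sigma=0$. Now
$\bu\in\mathcal Z$, and $\bu=0$ by Lemma~\ref{lem:stokes}(ii). Hence $Q_\infty$
is nonsingular, and $\Pc=Q_\infty^{-1}K_\infty+O(1/\tau)$ in these coordinates.

For $y\perp\one$ let $Ey$ be the field in $\ker B$ with $v_0=y$ and
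$\Pi A_sEy=0$. It exists and is unique by Lemma~\ref{lem:stokes}(ii,iii). If
also $Fy\perp\one$, then $K_\infty(Ey,0)=-Q_\infty(EFy,0)$. Take $w$ with
$\psi=0$, $\bu=Ex$ and $p=0$. Then $q(\Pc)w$ has
\[
 \psi=0,\qquad \bu=Ey+O(1/\tau),\qquad p=O(1),\qquad\text{where }y=q(-F)x .
\]
Its norm \eqref{eq:star} is $\sqrt\tau\,\|y\|_{N^{-1}}+O(1)$. In the Euclidean
norm the leading component is the Darcy pressure, with layers
$\tau\varphi_j(L)\Lambda^{-1}y+O(1)$. Both assertions follow.
\end{proof}

\subsection{Translation-invariant approximations}

For two sequences of $m\times m$ matrices, write $X\simeq X'$ if $X-X'$ is the
sum of a matrix of rank $o(m)$ and a matrix of norm $o(1)$ as $n\to\infty$. Let
$C_n(\mu)$ be the multilevel circulant with eigenvectors
$(e^{\ii\xi\cdot j})_j$ and eigenvalues $\mu(\xi)$, for
$\xi\in(2\pi/n)\mathbb Z^{d-1}$. We say that $M$ \emph{has the symbol} $\mu$ if
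$M\simeq C_n(\mu)$, where $\mu\not\equiv0$ is $2\pi$-periodic and $C^1$, and
$\mu(-\xi)=\overline{\mu(\xi)}$. Every fixed finite stencil has a symbol,
however it is modified near the boundary. The matrix \eqref{eq:M1} has the
symbol $1-e^{-\ii\xi}$.

For either of the two norms, the worst-case GMRES residual in the limit is
\[
 \varrho_k(n)=\liminf_{\kappa\to0}\ \sup_{w\ne0}\ \min_q
 \frac{|\!|\!|q(\Pc)w|\!|\!|}{|\!|\!|w|\!|\!|},
\]
where $w$ and $q$ are real, $\deg q\le k$ and $q(0)=1$.

\begin{theorem}\label{thm:symbol}
Let $M$ be admissible and have a symbol. For every $k$ and for both norms,
\[
 \liminf_{n\to\infty}\varrho_k(n)\ge2^{-k/2}.
\]
If $M$ is symmetric, or if $d=3$, then $\lim_{n\to\infty}\varrho_k(n)=1$.
\end{theorem}

\begin{proof}
Let $s(\xi)=\sum_i4\sin^2(\xi_i/2)$, and let $\ell(s)=\sqrt s\,e^{\gamma/2}$ be
the limit of \eqref{eq:elln}. On the torus with the origin removed, put
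\[
 f(\xi)=\frac{\mu(\xi)}{\ell(s(\xi))},\qquad
 \varepsilon_k=\inf_q\ \sup_{\xi\ne0}|q(f(\xi))| .
\]
The denominator of $f$ is $|\xi|+O(|\xi|^2)$, which is not differentiable at
$0$. So $f$ is not constant, and by connectedness it takes infinitely many
values.

\emph{Step 1: $\liminf_n\varrho_k(n)\ge\varepsilon_k$.} We use the elementary
part of the calculus in \cite{GS}. Since $L\simeq C_n(s)$, polynomial
approximation gives $g(L)\simeq C_n(g\circ s)$ for $g$ continuous on $[0,8]$.
The fraction of eigenvalues of $L$ or of $C_n(s)$ below $\epsilon$ is, for
large $n$, small with $\epsilon$. Hence also $g_n(L)\simeq C_n(g\circ s)$ if
$g_n\to g$ locally uniformly on $(0,8]$ and $g$ is continuous there; the
eigenvalue at $\xi=0$ is immaterial. Each of these sequences, and $M$ as well,
is bounded apart from a term of arbitrarily small relative rank. The relations
may therefore be multiplied. By \eqref{eq:elln},
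\[
 \Omega^{1/2}F^j=C_n(\omega f^j)+R_j+E_j,\qquad
 \operatorname{rank}R_j=o(m),\quad\|E_j\|\to0\qquad(0\le j\le k),
\]
with $\omega$ positive, even and continuous away from $0$.

Choose frequencies $\xi_1,\dots,\xi_r$ such that the points $\pm\xi_l$ are all
distinct and $f$ takes at least $k+1$ values on them. Choose weights $c_l>0$
with sum $1$. Consider the Fourier modes within distance $\epsilon_n$ of
$\xi_l$. If $\epsilon_n\to0$ slowly enough, their number exceeds
$\sum_j(1+\operatorname{rank}R_j)$. Their span then contains a unit vector
$y_l$ with $R_jy_l=0$ and $\one\tr F^jy_l=0$ for all $j\le k$. It satisfies
\[
 \Omega^{1/2}F^jy_l=\omega(\xi_l)f(\xi_l)^jy_l+o(1).
\]
For large $n$ the vectors $y_l,\bar y_l$ are orthonormal. Hence the real vector
$x=\sum_l\sqrt{c_l}\,\omega(\xi_l)^{-1}(y_l+\bar y_l)$ satisfies
\[
 \frac{\|q(F)x\|_\Omega^2}{\|x\|_\Omega^2}\longrightarrow
 \sum_lc_l|q(f(\xi_l))|^2
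\]
for all real $q$ of degree at most $k$. The limit is a positive definite
quadratic form in $q$. So the minima over $q(0)=1$ converge, both here and in
Lemma~\ref{lem:limit}. The sign in $q(-F)$ does not affect these minima, and we
obtain
\[
 \liminf_n\varrho_k(n)^2\ge\min_q\sum_lc_l|q(f(\xi_l))|^2 .
\]
As in \cite{GG}, the minimax theorem shows that the supremum over the weights
is $\min_q\max_l|q(f(\xi_l))|^2$. Now let the frequencies exhaust a dense set.
The minimizers stay bounded, since they are bounded by $1$ at $k+1$ fixed
points. Passing to a convergent subsequence gives the claim.

\emph{Step 2: the value of $\varepsilon_k$.} If $f$ is unbounded, or if $0$ is
in the closure $E$ of its range, then $\varepsilon_k=1$. The first case occurs
when $\mu(0)\ne0$. Otherwise $\mu(\xi)=\ii\beta\cdot\xi+o(|\xi|)$ with $\beta$
real. If $d=3$, then $f(\xi)\to0$ along a line orthogonal to $\beta$. If $M$ is
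symmetric, then $\mu$ is real, so $\beta=0$ and again $f(\xi)\to0$. This proves
the second assertion.

There remains the case where $d=2$, $\beta\ne0$ and $0\notin E$. Now $E$ is a
continuum containing $\pm\ii\beta$, the two one-sided limits of $f$ at $0$. If
$E$ separates $0$ from $\infty$, the maximum principle gives $\varepsilon_k=1$.
If not, let $\Psi$ map the unit disk conformally onto the component of
$\infty$ in the complement of $E$, with $\Psi(0)=\infty$ and $\Psi(\rho)=0$ for
some $0<\rho<1$. The maximum principle for $z^kq(\Psi(z))$ gives
$\varepsilon_k\ge\rho^k$.

We show that $\rho\ge2^{-1/2}$. The function
$(\Psi-\ii\beta)/(\Psi+\ii\beta)$ is holomorphic, univalent and free of zeros.
Let $\Phi$ be its square root with $\Phi(0)=1$. Then $\Phi(\rho)=\pm\ii$, and
univalence gives $\Phi(z)+\Phi(z')\ne0$ for all $z,z'$. Hence
$\Theta=(\Phi-1)/(\Phi+1)$ is holomorphic, with $\Theta(0)=0$ and
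$\Theta(z)\Theta(z')\ne1$ for all $z,z'$. By a theorem of Jenkins
\cite{Jenkins}, every function on the unit disk with these three properties
satisfies $|\Theta(z)|\le|z|/\sqrt{1-|z|^2}$. Since $|\Theta(\rho)|=1$, we get
$\rho^2\ge\frac12$.
\end{proof}

\begin{remark}\label{rem:sharp}
For the interface matrix $F$ alone, the constant $1/\sqrt2$ is attained. Let
$d=2$ and let $L=R\tr R$ be the Cholesky factorization. The diagonal entries of
the bidiagonal matrix $R$ are at least $1$, and its superdiagonal entries are
their negative reciprocals. Hence $\Herm(R)\succeq0$. The matrix $RN^{-1}$ is
orthogonal, and its eigenvalues have the form $z^*Rz/z^*Nz$. They therefore lie
on the right half of the unit circle. This arc has capacity $1/\sqrt2$, which
is also its asymptotic convergence factor \cite{DTT}. The choice
$M=RN^{-1}\Lambda$ has the $C^1$ symbol $(1-e^{\ii\xi})e^{\gamma/2}$ and gives
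$F=RN^{-1}$. Approximating $e^{\gamma/2}$ by polynomials in $s$ gives finite
stencils for which $\lim\varepsilon_k^{1/k}$ is arbitrarily close to
$1/\sqrt2$. We do not claim that the full preconditioner attains this factor.
\end{remark}

\subsection{Local approximations in three dimensions}

Variable coefficients cannot take the place of the mirror coupling in
Theorem~\ref{thm:main}. We say that $M$ has \emph{range} $b$ if $M_{ij}=0$
whenever the grid points $i,j$ satisfy $|i-j|_\infty>b$. No bound or regularity
is imposed on the entries.

\begin{theorem}\label{thm:local}
Let $d=3$ and fix $b$. For every sequence of admissible matrices of range $b$,
\[
 \lim_{n\to\infty}\ \liminf_{\kappa\to0}\ \|\Pc\|_*\|\Pc^{-1}\|_*=\infty .
\]
\end{theorem}

\begin{proof}
Suppose the inner limit is bounded along a sequence of values of $n$. Constants
may now depend on this bound and on $b$. Since $1$ is an eigenvalue of $\Pc$,
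each of the two norms is bounded. Apply Lemma~\ref{lem:limit} with $k=1$ and
$x=\Lambda z$. By \eqref{eq:LamN},
\begin{equation}\label{eq:twosided}
 c\|z\|_N\le\|Mz\|_{N^{-1}}\le C\|z\|_N\qquad\text{for all }z\in\mathcal X,
\end{equation}
where $\mathcal X=\{z:\one\tr\Lambda z=\one\tr Mz=0\}$ has codimension at most
two. We construct a vector that violates the left inequality.

\emph{Step 1: bounds for the coefficients.} Take three nonzero vectors whose
supports are more than $2b$ apart. Their images under $M$ are orthogonal, and
some nontrivial combination of them lies in $\mathcal X$. As $N$ is bounded,
\eqref{eq:twosided} shows that at least one of the three satisfies
$\|Mz\|\le C\|z\|_N$. Applied to coordinate vectors, this shows that the
columns of $M$ are bounded outside two squares of side $4b+1$.

Apply it next to three smooth cut-off functions of width comparable to $n$,
supported away from those squares and from the boundary. They satisfy
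$\|z\|_N^2\le\|z\|\,\|Nz\|\le Cn$. We obtain a square $Q_0$ of side at least
$cn$ on which the rows of $M$ are bounded and
\[
 \sum_{i\in Q_0}\beta_0(i)^2\le Cn,\qquad\text{where }\beta_0(i)=\sum_jM_{ij}.
\]
In particular $\beta_1(i)=\sum_jM_{ij}(j-i)\in\mathbb R^2$ is bounded on $Q_0$.

\emph{Step 2: choice of a scale.} Fix a large $\omega$, then an integer
$K\ge\omega^4$, and then take $n$ large. Shrink $Q_0$ so that its side is a
multiple of $K^K$. For $0\le l\le K$, let $\bar\beta_l$ be the function obtained
by averaging $\beta_1$ over the squares of side $K^l$ that tile $Q_0$. The
differences $\bar\beta_l-\bar\beta_{l+1}$ are mutually orthogonal. So one of
them has mean square at most $C/K$. For this $l$ put $r=K^l$ and $R=Kr$.

The mean of $R^2\beta_0^2$ over $Q_0$ is at most $CK^{2K}/n\le1/K$. By Markov's
inequality, there are three squares $Q$ of side $R$ in the tiling with
\begin{equation}\label{eq:good}
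 R^{-2}\sum_{i\in Q}\big(|\bar\beta_l(i)-\beta_Q|^2+R^2\beta_0(i)^2\big)\le C/K,
\end{equation}
where $\beta_Q$ is the average of $\beta_1$ over $Q$.

\emph{Step 3: a test vector.} Fix a smooth $\chi\not\equiv0$ supported in
$[\frac14,\frac34]^2$. For each of the three squares choose a unit vector
$\mathbf t\perp\beta_Q$, and set
\[
 \varphi(y)=\chi(y)\cos(\omega\,\mathbf t\cdot y),\qquad
 z_Q(i)=\varphi\big((i-i_Q)/R\big),
\]
where $i_Q$ is the lower left corner of $Q$. Then $Mz_Q$ is supported in $Q$,
and Taylor's formula gives
\[
 R\,Mz_Q=R\beta_0\varphi+\beta_Q\cdot\nabla\varphi
 +(\bar\beta_l-\beta_Q)\cdot\nabla\varphi
 +(\beta_1-\bar\beta_l)\cdot\nabla\varphi+O(\omega^2/R).
\]
The second term is $O(1)$, by the choice of $\mathbf t$. In the fourth term,
replace $\nabla\varphi$ by its value at the centre of each square of side $r$.
This costs $O(\omega^2/K)$. With \eqref{eq:good} we obtain $R\,Mz_Q=y_1+y_2$,
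where both vectors are supported in $Q$,
\[
 \|y_1\|^2\le CR^2,\qquad \|y_2\|^2\le C\omega^2R^2,
\]
and $y_2$ has mean zero on every square of side $r$.

Poincar\'e's inequality on those squares gives $\|N^{-1}y_2\|\le Cr\|y_2\|$.
Hence $\|y_2\|_{N^{-1}}^2\le Cr\|y_2\|^2\le CR^3$. To treat $y_1$, note that
the normalized eigenvector of $N$ with index $k=(k_1,k_2)$ has entries at most
$2/n$ in modulus and eigenvalue at least $2|k|/n$. Splitting the expansion at
$|k|=n/R$ gives
\[
 \|y_1\|_{N^{-1}}^2\le C\|y_1\|_{\ell^1}^2/R+R\|y_1\|^2\le CR\|y_1\|^2\le CR^3 .
\]
Thus $\|Mz_Q\|_{N^{-1}}^2\le CR$, with $C$ independent of $\omega$ and $K$.

Choose a combination $z=\sum_Qc_Qz_Q\in\mathcal X$ with $\sum c_Q^2=1$. Then
$\|Mz\|_{N^{-1}}^2\le CR$. The supports are separated and $L$ is a local
difference operator, so $\|Nz\|^2=z\tr Lz\ge c\omega^2$ and
$\|Lz\|\le C\omega^2/R$. H\"older's inequality in the eigenbasis of $N$ gives
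\[
 \|z\|_N^2\ge\|Nz\|^3/\|Lz\|\ge c\,\omega R .
\]
For large $\omega$ this contradicts \eqref{eq:twosided}.
\end{proof}

\section{Practical implementation}
\label{sec:practical}

We return to the original variables. Although $M^{-1}$ is not sparse, it is
never formed. To solve $\Qh s=r$ we modify the elimination of \cite{CL} by
adding one interface vector $z$, and solve
\[
 \begin{bmatrix}A_s+\alpha^{-1}B\tr B&J\\ J\tr&-\kappa M\end{bmatrix}
 \begin{bmatrix}s_2\\ z\end{bmatrix}
 =\begin{bmatrix}r_2+\alpha^{-1}B\tr r_3\\ 0\end{bmatrix}.
\]
We then set $s_3=\alpha^{-1}(r_3-Bs_2)$ and solve $A_ds_1=r_1-G\tr s_2$. For the
choice \eqref{eq:M}, both matrices to be factorized have a bounded number of
nonzeros per row. No incomplete factorization, drop tolerance or fractional
power is involved. The norm \eqref{eq:star} is nonlocal, but
Corollary~\ref{cor:euclid} applies without computing it.

\section{Concluding remarks}
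\label{sec:conclusions}

In the model geometry, the dense interface block of the coupled preconditioner
can be replaced by two nonzeros per row in two dimensions, and by six in three,
with convergence that is uniform in a weighted norm. For admissible
approximations with a symbol, nonsymmetry is necessary, and widening the
stencil cannot bring the uniform convergence factor below $1/\sqrt2$. In three
dimensions, a bounded weighted condition number requires couplings of
unbounded range.

The results have limits. We have not evaluated $\alpha_*$ or $k_0$, so we have
not shown that the value $\alpha_0=10^{-2}$ used in \cite{CL} is small enough.
We have run no experiments, and make no claim that the bidiagonal matrix is
faster than incomplete Cholesky on the grids tested there.
Theorem~\ref{thm:symbol} covers the scaled identity of \cite{GH}. It covers an
incomplete Cholesky approximation only if that approximation is admissible and
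has a symbol, which we have not proved. It remains open whether a banded matrix
can bring the full preconditioner arbitrarily close to the factor $1/\sqrt2$,
and what should replace the mirror on an interface without symmetry.

\end{document}
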